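# The Price of Robustness in Metric Learning on Grassmann Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust metric learning on Grassmann manifolds maps $p$-dimensional subspaces of $\mathbb R^D$ into $\mathbb R^d$ by a learned matrix. It compares two images by summing a loss $\rho$ over the entries of the difference of their projectors. We show that the smoothness of $\rho$ determines how many labeled samples this model needs. We consider distribution-free triplet learning with unit margin and fixed small accuracy, with $p$ and $d/p$ at least a constant. Suppose that $\rho$ is Lipschitz, is a smooth nondegenerate function of $t^2$ near $0$, is smooth near $\pm1$, and has maximal second difference $h^{s+o(1)}$ at step $h$. Then the sample complexity is $D\min\{d,p^{2/s}\}^{1+o(1)}$, up to a factor $\log^2d$. Thus squared, Huber and logistic losses need about $Dp$ samples, while the capped squared loss needs about $D\min\{d,p^2\}$. The losses $|t|^\alpha$ with $1\le\alpha\le3/2$ need about $Dd$, one sample per parameter. The lower bounds hold for every learning algorithm. The main one uses the roughness of $\rho$ to decode an error-correcting code hidden in the projection.

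## Introduction

Videos and image sets are often represented by linear subspaces, that is, by points of a Grassmann manifold. Projection Metric Learning (Huang et al. 2015) learns a linear map to a smaller Grassmann manifold on which the classes are easier to separate. Luo et al. (2019) combined this map with the triplet constraints of LMNN (Weinberger and Saul 2009). To resist noise, they replaced the squared error by an entrywise M-estimator, and they chose logistic weights for their algorithm.

Their model leaves the loss to the user, which raises the question of what a given robust loss costs in data. Their generalization bound does not answer it. That bound is expressed through a regularization parameter and the QR-normalized samples, but these samples depend on the learned matrix. Once the normalization is included, the distance is unchanged by rescaling the matrix, so a norm bound places no restriction on the class of distances.

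General analyses of metric learning use Rademacher averages and U-statistics (Cao, Guo, and Ying 2016), algorithmic robustness (Bellet and Habrard 2015), or covering arguments (Verma and Branson 2015; Aalto and Verma 2019). For Euclidean embeddings of a finite set, the optimal number of triplets is known both without a margin (Alon et al. 2024) and with one (Arvanitakis et al. 2026). Classes involving orthonormalization can be handled by counting parameters (Goldberg and Jerrum 1995; Bartlett, Indyk, and Wagner 2022). Here this gives about $Dd$ samples for every Lipschitz loss. Random projections approximately preserve the Frobenius distance between subspaces (Li, Liu, and Gu 2018), but entrywise robust distances depend on the coordinates.

Two results on other models are closest in spirit to ours. Vardi, Shamir, and Srebro (2022) separated neural networks with analytic activations from those with a corner at zero. Li, Wang, and Woodruff (2020) used Fourier analysis of the loss to prove space lower bounds for sketching M-estimators. We know of no earlier result that determines the sample complexity of metric learning as a function of the robust loss.

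**Our Contributions.** The sample complexities below are for unit margin, fixed small accuracy, and $p$ and $d/p$ at least a constant. They are stated up to logarithms.

- We prove the law $D\min\{d,p^{2/s}\}^{1+o(1)}$ for every *regular* loss of exact smoothness order $s\in[1,2]$. Regularity constrains a Lipschitz loss only near $0$ and $\pm1$. If the order fluctuates with the scale, $2/s$ is still the best exponent of $p$ valid in all dimensions.
- We prove that a cusp $|t|^\alpha$ at the origin, with $1\le\alpha\le 3/2$, raises the cost to $Dd$. This includes the maximum likelihood loss for Laplace noise.
- Our upper bounds hold simultaneously for all projections, with the normalization included and no assumption on norms or conditioning. Our lower bounds apply to every algorithm that receives i.i.d. labeled subspaces.

| Loss $\rho(t)$ | Type | Samples |
|---|---|---|
| squared, logistic, Huber, Tukey biweight, Cauchy | $s=2$ | $Dp$ |
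| $t^2+[\lvert t\rvert-\frac12]_+^s$ | $1<s<2$ | $D\min\{d,p^{2/s}\}$ |
| $\min\{t^2,\theta^2\}$ with $0<\theta<1$ | $s=1$ | $D\min\{d,p^2\}$ |
| $\lvert t\rvert^\alpha$ with $1\le\alpha\le\frac32$, capped $L_1$ | cusp | $Dd$ |

Table 1: Consequences of Theorem 2, up to factors $\log^2 d$ and, in the two middle rows, $p^{o(1)}$.

## Notations

$G(p;D)$ is the set of $p$-dimensional subspaces of $\mathbb R^D$, and $1\le p<d\le D$. A subspace and a basis matrix for it are denoted by the same letter. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $A^+$ for the pseudoinverse, and $\Delta_h^2f(t)=f(t+h)-2f(t)+f(t-h)$. Positive constants $c,C$ may depend on $\rho$ and may change from line to line. They never depend on $p,d,D$.

## Backgrounds

### Robust Distance on Grassmann Manifold

A *loss* is an even Lipschitz function $\rho:[-1,1]\to[0,\infty)$ that vanishes exactly at $0$. For $P\in\mathbb R^{D\times d}$ put $L=P^T$, and let $\Pi_U$ be the orthogonal projector onto $LU$. The robust distance and the triplet score are

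$$\mathcal D_P(U,V)=\sum_{l,l'=1}^d\rho\big((\Pi_U-\Pi_V)_{ll'}\big),\qquad T_P(U,V,W)=\mathcal D_P(U,W)-\mathcal D_P(U,V).$$

We set $T_P=0$ if $L$ fails to be injective on one of the three subspaces. The weighted distance of Luo et al. (2019) corresponds to $\rho(t)=t^2/(1+e^{\kappa(t^2-\varrho)})$ with $\kappa,\varrho>0$.

For three independent labeled samples $(U_i,y_i)$ from a common distribution, let

$$\mathrm{err}(P)=\Pr[\,y_1=y_2\ne y_3,\ T_P(U_1,U_2,U_3)\le0\,].$$

The margin error $\mathrm{err}_1(P)$ is defined with $T_P<1$ in place of $T_P\le 0$. Its empirical version $\widehat{\mathrm{err}}_1(P)$ is the average over ordered triples of distinct indices in a sample of size $n\ge3$. It is at most the corresponding average of the LMNN hinge loss.

**Definition 1** (*Sample complexity*). $n_\rho(\epsilon)$ is the least $n$ for which some algorithm, given $n$ i.i.d. labeled subspaces from any distribution, returns with probability at least $3/4$ a matrix $\hat P$ with $\mathrm{err}(\hat P)\le\inf_P\mathrm{err}_1(P)+\epsilon$.

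### Smoothness of the Loss

**Definition 2** (*Regular losses and cusps*). A loss is *regular* if there is $t_*\in(0,\frac14)$ such that $\rho$ is $C^2$ on $[1-t_*,1]$ and $\rho(t)=g(t^2)$ for $|t|\le t_*$, where $g\in C^2$ and $g'(0)>0$. A loss has an *$\alpha$-cusp* if it is $C^1$ on some interval $(0,t_*)$ and $\rho'(t)/t^{\alpha-1}$ has a finite positive limit as $t\downarrow0$.

**Definition 3** (*Order*). For a regular loss let $\omega(h)=\max_{|t|\le1-h}|\Delta_h^2\rho(t)|$. Its *order* is

$$s=\liminf_{h\downarrow0}\frac{\log\omega(h)}{\log h}.$$

The order is *exact* if the limit exists.

Since $ch^2\le\omega(h)\le Ch$, we have $1\le s\le2$. For $1<\sigma\le2$, call $\rho$ *$\sigma$-smooth* if $\rho'$ is Hölder continuous with exponent $\sigma-1$. Every loss is called $1$-smooth. By the classical characterization of Hölder classes through second differences (DeVore and Lorentz 1993, Chapter 2), a loss of order $s$ is $\sigma$-smooth for all $1\le\sigma<s$.

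## Generalization Bounds

We show that a triplet score can be estimated from a few random sketches of $L$, and then count parameters in the sketches. Related uses of randomized compression appear in Daniely and Granot (2019) and Arvanitakis et al. (2026).

**Lemma 1** (Warren 1968; Goldberg and Jerrum 1995). If $K\ge N_0$, then $K$ polynomials of degree at most $\ell$ in $N_0$ real variables have at most $(8e\ell K/N_0)^{N_0}$ sign patterns in $\{-1,0,1\}^K$.

Let $S,S'$ be independent $k\times d$ matrices with i.i.d. $N(0,1/k)$ entries, where $k\ge2p+2$. For subspaces $U,V$ on which $L$ is injective, put $E=\Pi_U-\Pi_V$ and

$$Y_U=LU(SLU)^+S,\qquad \hat E=S'^TS'(Y_U-Y_V),\qquad \hat F=2p-2\,\mathrm{tr}(Y_UY'_V),$$

where $Y'_V$ is formed with $S'$ instead of $S$. For fixed $S,S',U,V$, both $\hat E$ and $\hat F$ depend on $L$ only through $SL$ and $S'L$. They are rational functions of degree $O(p)$ in the entries of these two matrices.

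**Lemma 2.** We have $\mathbb E\hat E=E$ and $\mathbb E\hat F=\|E\|_F^2$. Moreover, for each fixed $d\times d$ matrix $B$,

$$\mathrm{Var}\,\mathrm{tr}(\hat EB)\le16\|B\|_F^2/k,\qquad \mathrm{Var}\,\hat F\le16p/k.$$

*Proof.* Let $Q$ be an orthonormal basis of $LU$ and let $\Pi=QQ^T$. Then $Y_U=\Pi+Q(SQ)^+S(I-\Pi)$, and $SQ$ is independent of $S(I-\Pi)$. Hence $\mathbb EY_U=\Pi$. The inverse Wishart identity $\mathbb E(Q^TS^TSQ)^{-1}=\frac k{k-p-1}I$ gives

$$\mathbb E\|Y_UB\|_F^2=\|\Pi B\|_F^2+\frac{p\,\|(I-\Pi)B\|_F^2}{k-p-1}\le\|B\|_F^2,\tag{1}$$

$$\mathrm{Var}\,\mathrm{tr}(Y_UB)=\frac{\|(I-\Pi)BQ\|_F^2}{k-p-1}\le\frac{2\|BQ\|_F^2}{k}.\tag{2}$$

Given $S$, the variable $\mathrm{tr}(S'^TS'Y_UB)$ has mean $\mathrm{tr}(Y_UB)$ and variance at most $2\|Y_UB\|_F^2/k$. Its total variance is therefore at most $4\|B\|_F^2/k$. The same holds for $V$, which proves the claims about $\hat E$.

Given $S'$, the variable $\mathrm{tr}(Y_UY_V')$ has mean $\mathrm{tr}(\Pi Y'_V)$ and variance at most $2\|Y'_V\Pi\|_F^2/k$. By (1) and (2) applied to $V$, its mean is $\mathrm{tr}(\Pi_U\Pi_V)$ and its total variance is at most $4p/k$. Finally, $\|E\|_F^2=2p-2\,\mathrm{tr}(\Pi_U\Pi_V)$. ∎

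From now on let $\Gamma=Dd\log d$ for an arbitrary loss. If $\rho$ is regular and $\sigma$-smooth, we may instead take $\Gamma=Dp^{2/\sigma}\log^2d$.

**Lemma 3.** There are a random seed $\mathcal S$ and $\{0,1\}$-valued functions $H_{\mathcal S,P}$ of triplets with the following properties.

1. For each fixed seed, the class $\{H_{\mathcal S,P}\}_P$ has VC dimension at most $C\Gamma$.
2. For each $P$ and each triplet, $\mathbb E_{\mathcal S}H_{\mathcal S,P}\ge0.8$ if $T_P\le0$, and $\mathbb E_{\mathcal S}H_{\mathcal S,P}\le0.2$ if $T_P\ge1$.

*Proof.* First let $\rho$ be regular and $\sigma$-smooth. Write $\rho(t)=g'(0)t^2+\psi(t)$. On $[-t_*,t_*]$ we have $|\psi(t)|\le Ct^4$ and $|\psi''(t)|\le Ct^2$. We also have $|\psi'(t)|\le C|t|$ everywhere, if we put $\psi'=0$ where the derivative does not exist. Let $1/\tau=\lceil C_1p^{1/\sigma}\rceil$ and $k=256/\tau^2$, where $C_1$ is a large constant.

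**The estimator.** Take the entrywise median of an odd number $O(\log d)$ of independent copies of $\hat E$. Round each entry to the nearest point of $\tau\mathbb Z\cap[-1,1]$ and call the result $\bar E$. By Lemma 2, a given entry of one copy errs by more than $\tau/2$ with probability at most $1/4$. So, with probability at least $0.99$, all entries of $\bar E-E$ are at most $\tau$ in absolute value. Condition on such an $\bar E$.

Call a position $j\in\{1,\dots,d\}^2$ heavy if $|\bar E_j|\ge2\tau$. Using fresh sketches, set

$$\hat{\mathcal D}=g'(0)\hat F+\sum_{j\text{ heavy}}\big[\psi(\bar E_j)+\psi'(\bar E_j)(\hat E_j-\bar E_j)\big].$$

At a position that is not heavy, $|E_j|\le3\tau$, so $|\psi(E_j)|\le C\tau^2E_j^2$. At a heavy position, $|\bar E_j|\le2|E_j|$ and

$$|\psi(E_j)-\psi(\bar E_j)-\psi'(\bar E_j)(E_j-\bar E_j)|\le C\tau^\sigma E_j^2.$$

This follows from the bound on $\psi''$ if $|E_j|\le t_*/2$, and from $\sigma$-smoothness otherwise. Since $\|E\|_F^2\le2p$, the bias of $\hat{\mathcal D}$ is at most $Cp\tau^\sigma$. Since $\sum_{j\text{ heavy}}\psi'(\bar E_j)^2\le Cp$, Lemma 2 bounds its variance by $Cp/k$. For large $C_1$ we conclude that $|\hat{\mathcal D}-\mathcal D_P|<1/4$ with overall probability at least $0.9$.

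The seed consists of all the Gaussian matrices. Put $H_{\mathcal S,P}=1$ if some sketch $SL$ fails to be injective on $U$, $V$ or $W$, or if $\hat{\mathcal D}(U,W)-\hat{\mathcal D}(U,V)<1/2$. Put $H_{\mathcal S,P}=0$ otherwise. Property 2 follows.

**The count.** Fix the seed and $n$ triplets. The sketches of $L$ have $N_0=O(Dk\log d)$ entries in total, which we treat as free variables. Assume $n\ge N_0$. The rank conditions and all the matrices $\bar E$ are determined by the signs of at most $nd^{C}$ polynomials of degree $O(p)$. These are the Gram determinants and the comparisons of entries with grid midpoints. Once these signs are fixed, each value of $H_{\mathcal S,P}$ is determined by one more polynomial of degree $O(p)$. Two applications of Lemma 1 give at most $(d^{C}n/N_0)^{2N_0}$ labelings. Shattering thus requires $n\le CN_0\log d\le C\Gamma$.

For an arbitrary loss no seed is needed. Round $E$ itself to a grid of spacing $c/d^2$, which changes the distance by less than $1/4$. Apply the same count to the $Dd$ entries of $L$. ∎

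**Theorem 1.** For every distribution and $0<\delta<1$, with probability at least $1-\delta$, all $P\in\mathbb R^{D\times d}$ satisfy

$$\mathrm{err}(P)\le\widehat{\mathrm{err}}_1(P)+C\sqrt{\frac{\Gamma+\log(1/\delta)}n}.\tag{3}$$

Consequently $n_\rho(\epsilon)\le C\Gamma/\epsilon^2$ for $0<\epsilon<1$.

*Proof.* Let $\pi_P=\mathbb E_{\mathcal S}H_{\mathcal S,P}$. A supremum of averages is at most the average of the suprema. Hence the standard VC bound shows that $\{\pi_P\}_P$ has Rademacher average at most $C\sqrt{\Gamma/n'}$ on any $n'$ triplets.

Let $\phi$ equal $0$ below $0.2$, equal $1$ above $0.8$, and be linear in between. The kernel $\mathbf 1[y_1=y_2\ne y_3]\,\phi(\pi_P)$ lies between the indicators that define $\mathrm{err}$ and $\mathrm{err}_1$. The expected uniform deviation of its U-statistic is at most that of an average over $\lfloor n/3\rfloor$ independent triplets, by Hoeffding's representation (see Luo et al. 2019, Lemma 4). Symmetrization and contraction (Ledoux and Talagrand 1991) bound this by $C\sqrt{\Gamma/n}$. One sample changes the U-statistic by at most $3/n$, so McDiarmid's inequality gives (3).

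For the last claim, minimize $\widehat{\mathrm{err}}_1$, and apply McDiarmid's inequality once more to a fixed near-minimizer of $\mathrm{err}_1$. ∎

## Matching Lower Bounds

### From Families of Subspaces to Distributions

The learner is tested on triplets of independent samples, so shattering an arbitrary list of triplets would not suffice. We use triplets that share two fixed prototypes.

**Definition 4.** A *family* of size $N$ and dimensions $(p_0,d_0,D_0)$ consists of subspaces $V,W,U_1,\dots,U_N\in G(p_0;D_0)$ and linear maps $L_x:\mathbb R^{D_0}\to\mathbb R^{d_0}$, $x\in\{0,1\}^N$, that are injective on these subspaces. Write $T_x$ for the score under $L_x$.

The family has *gap* $\gamma$ if, for some $\theta$, we have $(-1)^{x_i}(T_x(U_i,V,W)-\theta)\ge\gamma$ for all $x$ and $i$.

The *prototype* of $U_i$ is $V$ if $x_i=0$ and $W$ if $x_i=1$. The family is *separated* if, under each $L_x$, the distance from each $U_i$ to its prototype is smaller by at least $1$ than both other distances among $U_i,V,W$.

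Families of equal size can be combined by taking direct sums on disjoint coordinates. Dimensions and distances then add. A family can also be padded, without changing distances, by adding common coordinate vectors to all subspaces and then adding unused coordinates. When $p\le d/2$, padding brings any family with dimensions at most $(p,d/2,D/2)$ to dimensions $(p,d,D)$.

**Lemma 4.** If a separated family of size $N$ and dimensions $(p,d,D)$ exists, then $n_\rho(\epsilon)\ge N/(640\epsilon)$ for $0<\epsilon\le10^{-5}$.

*Proof.* Let $\beta=80\epsilon$. Give each of $(V,0)$ and $(W,1)$ probability $(1-\beta)/2$, and give each $(U_i,x_i)$ probability $\beta/N$. Under $L_x$, every triplet with $y_1=y_2\ne y_3$ and at most one member drawn from the $U_i$ has score at least $1$. Hence $\inf_P\mathrm{err}_1(P)\le3\beta^2$.

Draw $x$ uniformly and let $n\le N/(8\beta)$. Each $U_i$ is absent from the sample with probability at least $7/8$. In that case $x_i$ is independent of the output. Since $T_{\hat P}(U_i,V,W)=-T_{\hat P}(U_i,W,V)$, the correctly ordered triplet is then an error with probability at least $1/2$.

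The expected fraction of erroneous indices is thus at least $7/16$. So for some $x$ the fraction is at least $1/8$ with probability at least $5/14>1/4$. On this event,

$$\mathrm{err}(\hat P)\ge\frac\beta8\Big(\frac{1-\beta}2\Big)^2\ge\frac\beta{40}>3\beta^2+\epsilon.\qquad∎$$

**Lemma 5.** Suppose that a family has gap $\gamma>0$. Assume that $\rho$ is regular, or that $\rho$ has an $\alpha$-cusp with $1\le\alpha\le3/2$ and $p_0=1$. Then there is a separated family of the same size whose dimensions are larger by at most a factor $C(\rho,\gamma)$.

*Proof.* Add a copy of the family in which $x$ is complemented and $V,W$ are exchanged. This cancels $\theta$. Taking $\lceil1/\gamma\rceil$ copies of the result gives $(-1)^{x_i}T_x\ge1$. Let $B$ be the largest distance from any $U_i$ to $V$ or $W$ under any $L_x$.

It remains to push $V$ and $W$ apart. Let $\mathbf f,\mathbf g$ be normalized indicator vectors of two disjoint sets of $r$ coordinates, and map $\mathbb R^2$ isometrically onto their span. Consider the family in which every $U_i$ is mapped to the line through $\mathbf f$, and $V,W$ to the lines through $2\mathbf f\pm\mathbf g$. Here $U_i$ is equidistant from $V$ and $W$, and

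$$\mathcal D(V,W)-\mathcal D(U_i,V)=2r^2\Big[\rho\big(\tfrac4{5r}\big)-\rho\big(\tfrac2{5r}\big)-\rho\big(\tfrac1{5r}\big)\Big]\ge cr^{2-\alpha}$$

for large $r$, with $\alpha=2$ in the regular case. Add enough copies of this family to make the total surplus at least $B+1$.

In the regular case $\rho(t)\le Ct^2$ gives $B\le Cp_0$, so $O(p_0)$ copies with constant $r$ suffice. In the cusp case $\rho(t)\le C|t|^\alpha$ and Hölder's inequality give $B\le Cd_0^{2-\alpha}$, so $O(1)$ copies with $r=\Theta(d_0)$ suffice. ∎

### Smooth Losses and Cusps

**Lemma 6.** Let $C\le p\le d/C$. There is a separated family with dimensions $(p,d,D)$ and size at least $cDp$ if $\rho$ is regular. There is one of size at least $cDd$ if $\rho$ has an $\alpha$-cusp with $1\le\alpha\le3/2$.

*Proof.* In both constructions $x=(x_{lj})\in\{0,1\}^{r\times J}$.

**Regular losses.** Use output coordinates $\mathbf e_1,\dots,\mathbf e_r,\mathbf f,\mathbf g_1,\dots,\mathbf g_r$. The input space has these coordinates, which $L_x$ fixes, and further coordinates $\mathbf v_1,\dots,\mathbf v_J$ with $L_x\mathbf v_j=\sum_lx_{lj}\mathbf e_l$. Let

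$$V=\mathrm{span}(\mathbf f,\mathbf g_2,\dots,\mathbf g_r),\quad W=\mathrm{span}(\mathbf g_1,\dots,\mathbf g_r),\quad U_{lj}=\mathrm{span}(\mathbf f+\mathbf v_j,\ \mathbf e_{l'}:l'\ne l).$$

The diagonal entry of $\Pi_{U_{lj}}$ at $\mathbf f$ is $a=1/(1+x_{lj})$. The score is $\rho(a)+\rho(1)-\rho(1-a)$, which equals $2\rho(1)$ for $x_{lj}=0$ and $\rho(1)$ for $x_{lj}=1$. Take $r=\lfloor cp\rfloor$ and $J=\lfloor cD\rfloor$, apply Lemma 5, and pad.

**Cusps.** Split $\mathbb R^{3r}$ into three blocks of size $r$. Let $\mathbf e_l$ be the coordinates of the first block, and let $\mathbf f,\mathbf g$ be the normalized indicators of the other two. The input space is spanned by these $r+2$ vectors, which $L_x$ fixes, and by $\mathbf v_1,\dots,\mathbf v_J$ with $L_x\mathbf v_j=r^{-1/2}\sum_l(-1)^{x_{lj}}\mathbf e_l$. Let $V$, $W$ and $U_{lj}$ be the lines through $\mathbf f$, $\mathbf g$ and $\mathbf f+\mathbf e_l-\mathbf v_j$. The score is

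$$r^2\big[\rho(a/r)+\rho(1/r)-\rho((1-a)/r)\big],\qquad a=\big(3-2(-1)^{x_{lj}}/\sqrt r\big)^{-1}.$$

For large $r$, its derivative in $a\in[\frac14,\frac12]$ is at least $cr^{2-\alpha}$. The gap is therefore at least $cr^{3/2-\alpha}\ge c$. Take $r=\lfloor cd\rfloor$ and $J=\lfloor cD\rfloor$, apply Lemma 5, and pad. ∎

### Losses of Order Less Than Two

Let $\rho$ be regular of order $s<2$. The exponent $2/s$ arises as follows. A contraction can hold about $h^{-2}$ entries of size $h$ in each column. Moving one entry of a projector by $h$ produces a nonlinear response of size $h^s$ in the loss. About $p$ entries of constant size are available, so unit margin is reached when $ph^s\approx1$. The difficulty is that all these entries must respond to the same stored bit, although we cannot afford to store each bit $p$ times. We use a code in which each bit is the parity of many disjoint small sets, and we make $\rho$ compute those parities.

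Fix a large integer $u$. Call $h_0>0$ *singular* if $\omega(h_0)\ge h_0^{s+1/(2u)}$. Arbitrarily small singular scales exist, and all small scales are singular if the order is exact. Given a singular $h_0$, let $q$ be the least power of two with $q\ge h_0^{-1/u}$.

In this subsection, exponents written $O(1)$ are bounded in absolute value in terms of $s$ alone. Other constants may depend on $u$. We first take $u$ sufficiently large, and then take $h_0$ sufficiently small.

**Lemma 7** (*A rough loss computes parity*). There are $c_0=c_0(s)>0$, a step $h=q^{-u+O(1)}$, an integer $M\le q^{O(1)}$ and points $t_j,t_j'\in[t_*/5,1-t_*/5]$ such that

$$\Phi(y)=\sum_{j=1}^M\big[\rho(t'_j-y)-\rho(t_j-y)\big]$$

satisfies $(-1)^z\Phi(hz+e)\ge q^{-us-c_0}$ for all integers $0\le z\le q^2$ and all $|e|\le hq^{-c_0}$.

*Proof.* Let $\chi$ be smooth, supported in $[t_*/3,1-t_*/3]$, and equal to $1$ on $[t_*/2,1-t_*/2]$. Put $F=\Delta^2_{h_0}(\chi\rho)$ on $\mathbb R$, and let $\sigma=\max\{1,s-\frac1{2u}\}$. Since $\omega(h_0)/h_0^2\to\infty$, the maximum defining $\omega(h_0)$ involves only points where $\chi=1$. Together with $\sigma$-smoothness, this gives

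$$h_0^s/q\le\|F\|_\infty\le qh_0^s,\qquad \mathrm{Lip}(F)\le qh_0^{s-1}.\tag{4}$$

**Finding a narrow frequency band.** Choose a real even Schwartz function $\varphi$ whose Fourier transform is supported in $[-1,1]$ and satisfies $\sum_{j\in\mathbb Z}\hat\varphi(\cdot-j)=1$. In particular $\int\varphi=1$. Write $\varphi_b(y)=b\varphi(by)$ and set

$$b=q^{-9/(2-s)}/h_0,\qquad \Xi=q^3/h_0,\qquad K_j(y)=\varphi_b(y)e^{\mathrm ijby},\qquad F_j=F*K_j.$$

By (4), $\|F-F*\varphi_\Xi\|_\infty\le Ch_0^s/q^2$. Also $F*\varphi_\Xi=\sum_{|j|\le\Xi/b+1}F_j*\varphi_\Xi$. Hence

$$\sum_{|j|\le\Xi/b+1}\|F_j\|_\infty\ge ch_0^s/q.$$

Since $\int K_j'=0$, we have

$$\|F_j\|_\infty\le h_0^2\|(\chi\rho)'*K_j'\|_\infty\le Ch_0^2\int|y|^{\sigma-1}|K'_j(y)|\,dy\le C(1+|j|)\,h_0^\sigma(h_0b)^{2-\sigma}.$$

So the indices $|j|\le q^3$ contribute at most $h_0^s/q^2$ to the sum. As $F_{-j}=\overline{F_j}$, there is an index $j$ with $q^3<j\le\Xi/b+1$ and

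$$A:=\|F_j\|_\infty\ge h_0^sq^{-O(1)}.$$

Put $h=\pi/(jb)=q^{-u+O(1)}$. Choose $y_0$ and a complex number $\zeta$ of modulus one with $\zeta F_j(y_0)=A$. The function $e^{-\mathrm ijby}F_j(y)$ has spectrum in $[-b,b]$, so its derivative is at most $bA$ in modulus by Bernstein's inequality. For $0\le z\le q^2$ we have $bhz\le\pi/q$. Thus the real kernel $K=\mathrm{Re}(\zeta K_j)$ satisfies

$$(-1)^z(F*K)(y_0-hz)\ge A/2\qquad\text{for all integers }0\le z\le q^2.$$

**Passing to a finite sum.** Draw $y_1,\dots,y_{M_0}$ independently from the density $|K|/\|K\|_1$. Put $\varsigma_i=\mathrm{sign}\,K(y_i)$ and $\tau_i=y_0-y_i$. Each variable $(-1)^z\varsigma_iF(\tau_i-hz)$ is bounded by $qh_0^s$ and has mean at least $A'=A/(2\|\varphi\|_1)$. By Chebyshev's inequality and a union bound over $z$, there is an outcome with $M_0=q^{O(1)}$ for which all these sample means are at least $A'/2$.

By (4), replacing $hz$ by $y=hz+e$ changes each term by at most $A'/8$ if $c_0$ is large enough. Terms with $\tau_i\notin[t_*/4,1-t_*/4]$ vanish, and we discard them. In the other terms, replace $F$ by $\Delta^2_{h_0}\rho$. Since $(1-\chi)\rho$ is $C^2$ on $[0,1]$, each term changes by at most $Ch_0^2\le A'/8$. Therefore

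$$(-1)^z\sum_i\varsigma_i\,\Delta_{h_0}^2\rho(\tau_i-y)\ge M_0A'/4\ge q^{-us-O(1)}.$$

Each signed second difference is a sum of two terms of the form $\rho(t'-y)-\rho(t-y)$. Enlarging $c_0$ if necessary completes the proof. ∎

**Lemma 8** (*Parities on the diagonal of a projector*). Let $h,c_0$ be as in Lemma 7 and let $a=t_*/10$. There are a number $a_0=a+o(1)$ and integers $R\le r$ with

$$q^{us+c_0}\le R\le q^{us+O(1)},\qquad r=q^{2u+O(1)},$$

such that the following holds for every $J\ge1$. There are $N\ge cJr^2$ subspaces $U_i\in G(R;R+r+Jr)$ and linear maps $L_x$ into $\mathbb R^{R+2r}$, $x\in\{0,1\}^N$. Each map fixes the first $R$ coordinate vectors $\mathbf f_1,\dots,\mathbf f_R$ and is injective on each $U_i$. For all $x$, $i$ and $k\le R$,

$$(\Pi_{U_i})_{kk}=a_0+hz+e,\tag{5}$$

where $z\in[0,q^2]$ is an integer congruent to $x_i$ modulo $2$ and $|e|\le hq^{-c_0}$. Both $z$ and $e$ may depend on $x,i,k$.

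*Proof.* Let $v=\lceil us+c_0\rceil+1$, $\nu=q^v$ and $R=(\nu-1)/(q-1)$. Set

$$\lambda=\frac{(q-1)h}{2a(1-a)},\qquad \vartheta=q\lambda\sqrt\nu=q^{-u(1-s/2)+O(1)}.$$

Because $s<2$, we have $\vartheta\le q^{-c_0-3}$ for large $u$. Let $r$ be the largest multiple of $\nu$ not exceeding $(q\lambda)^{-2}=\nu/\vartheta^2$.

**The code.** Let $\mathcal C$ consist of the functions $\mathbb F_q^v\to\mathbb F_2$ that sum to zero on every affine line. This is the lifted parity code (Guo, Kopparty, and Sudan 2013). It contains $\mathrm{Tr}\circ f$ for every polynomial $f$ over $\mathbb F_q$ of total degree at most $q-2$, where $\mathrm{Tr}$ is the field trace. Indeed, $\sum_{t\in\mathbb F_q}t^j=0$ for $0\le j\le q-2$.

Such an $f$ is determined by the words $\mathrm{Tr}(\beta f)$ as $\beta$ ranges over an $\mathbb F_2$-basis of $\mathbb F_q$. Hence $\dim\mathcal C\ge\binom{q-2+v}{v}\ge c\nu$. Products of at most $q-2$ affine functions interpolate arbitrary values at any $q-1$ points. So the restriction of $\mathcal C$ to any $q-1$ positions is surjective.

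Regard the words of $\mathcal C\otimes\mathcal C$ as $\nu\times\nu$ matrices. Tile an $r\times r$ binary matrix by independent uniformly random words, and let $Z$ be the sign matrix obtained by replacing $0,1$ with $1,-1$. A tensor product of surjections is surjective, so any $q-1$ entries of $Z$ are independent uniform signs. By linear algebra, there are $N_1\ge cr^2$ *information positions* whose bits can be chosen freely and determine $Z$.

Consider an information position $(o,o')\in\mathbb F_q^v\times\mathbb F_q^v$ in one of the tiles. Let $A_1,\dots,A_R$ be the lines through $o$ with $o$ removed, viewed as disjoint sets of rows of that tile. Define sets of columns $A_1',\dots,A_R'$ from $o'$ in the same way. Let $z_k$ be the number of ones in $A_k\times A_k'$. The parity checks on rows and columns show that every $z_k$ is congruent modulo $2$ to the bit at $(o,o')$.

Let $\mathbf w_k,\mathbf y_k\in\mathbb R^r$ be the normalized indicators of $A_k$ and $A_k'$. Define the symmetric $R\times R$ matrix

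$$H_{kk'}=\tfrac{1-a}2\,\lambda\,(\mathbf w_k^TZ\mathbf y_{k'}+\mathbf w_{k'}^TZ\mathbf y_k).$$

Its diagonal satisfies

$$-aH_{kk}=hz_k-a(1-a)\lambda(q-1).\tag{6}$$

**Most words are good.** Suppose for the moment that all signs are independent. Then the entries of $H$ on and above the diagonal are independent and symmetrically distributed, with $i$-th absolute moments at most $C_i\lambda^i$. The mean $\mu_j=\mathbb E(H^j)_{kk}$ depends neither on $k$ nor on the information position. We claim that

$$\mathrm{Var}\,(H^j)_{kk}\le C_j\lambda^{2j}R^{j-1}.\tag{7}$$

Expand the variance over pairs of closed walks of length $j$ from $k$. A pair contributes only if the walks share an edge and use every edge an even number of times in total. Their union is connected and has at most $j$ edges. It could have $j+1$ vertices only if it were a tree with every edge used exactly twice. But each closed walk on a tree uses each of its edges at least twice, so a shared edge would be used four times. Thus at most $j-1$ vertices are free, which proves (7).

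Choose $j_0\ge2$, depending only on $u$ and $s$, with $\vartheta^{j_0}\le\lambda$. Call $Z$ *good* if $\|Z\|\le q\sqrt r$, every tile has norm at most $q\sqrt\nu$, and

$$|(H^j)_{kk}-\mu_j|\le q\lambda^jR^{(j-1)/2}\tag{8}$$

for all information positions, all $k\le R$ and all $2\le j\le j_0$.

We use two standard moment bounds for independent signs. An $r\times r$ sign matrix satisfies $\mathbb E\,\mathrm{tr}(ZZ^T)^\ell\le C_\ell r^{\ell+1}$. A polynomial $\xi$ of degree at most $j$ satisfies $\mathbb E\xi^{2\ell}\le(2\ell-1)^{j\ell}(\mathbb E\xi^2)^\ell$ (O'Donnell 2014, Chapter 9). When $q-1\ge2\ell j_0$, all these moments, and the means $\mu_j$, are the same for our code as for independent signs.

By (7) and Markov's inequality, each condition in the definition of a good matrix fails with probability at most $Crq^{-2\ell}$. There are at most $2j_0r^3$ conditions. Choosing $\ell$ large in terms of $u$, we find that at least half of all words are good. By the Sauer–Shelah lemma, the good words realize all bit patterns on some set of at least $N_1/3$ information positions. We keep only these positions.

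**The subspaces.** For good $Z$ we have $\|\lambda Z\|\le1$, so

$$O=\begin{pmatrix}\lambda Z\\(I-\lambda^2Z^TZ)^{1/2}\end{pmatrix}$$

is an isometry from $\mathbb R^r$ to $\mathbb R^{2r}$. The input space consists of $\mathrm{span}(\mathbf f_1,\dots,\mathbf f_R)$, one reference copy of $\mathbb R^r$, and $J$ storage copies of $\mathbb R^r$. An index $i$ consists of a storage copy and a kept position.

Given $x$, choose for each storage copy a good word that carries the prescribed bits. The map $L_x$ fixes each $\mathbf f_k$, sends the reference copy identically to the first half of $\mathbb R^{2r}$, and acts on each storage copy by its isometry $O$. Let $U_i$ have the orthonormal basis

$$\sqrt a\,\mathbf f_k+\sqrt{(1-a)/2}\,(\mathbf w_k+\mathbf y_k),\qquad k\le R,$$

with $\mathbf w_k$ in the reference copy and $\mathbf y_k$ in the storage copy of $i$. This subspace does not depend on $x$.

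The images of these vectors have Gram matrix $I+H$, and $\|H\|\le\vartheta$ by the bound on the tiles. Hence $L_x$ is injective on $U_i$, and

$$(\Pi_{U_i})_{kk}=a\big((I+H)^{-1}\big)_{kk}=a\sum_{j\ge0}(-1)^j(H^j)_{kk}.$$

Put $a_0=a-a(1-a)\lambda(q-1)+a\sum_{j=2}^{j_0}(-1)^j\mu_j$. By (6) and (8), equation (5) holds with $z=z_k$ and

$$|e|\le\sum_{j=2}^{j_0}q\lambda\vartheta^{j-1}+2\vartheta^{j_0+1}\le4q\lambda\vartheta\le Cq^2\vartheta h\le hq^{-c_0}.$$

Finally, $(\Pi_{U_i})_{kk}=a+O(\vartheta)$ and $hz+e=o(1)$, so $a_0=a+o(1)$. ∎

**Lemma 9.** There is $c_1=c_1(s)$ such that, for every $J\ge1$, some separated family has size at least $Jq^{4u-c_1}$ and dimensions at most $(q^{us+c_1},\,q^{2u+c_1},\,Jq^{2u+c_1})$.

*Proof.* In Lemma 8, adjoin new coordinates $\mathbf f'_1,\dots,\mathbf f'_R$ to both spaces, fixed by every $L_x$. For $t\in[t_*/5,1-t_*/5]$ we have $0<t+a_0<1$. Define

$$V_t=\mathrm{span}\big(\sqrt{t+a_0}\,\mathbf f_k+\sqrt{1-t-a_0}\,\mathbf f'_k:\ k\le R\big).$$

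The projector onto $V_t$ is supported on the $2\times2$ blocks indexed by $\{\mathbf f_k,\mathbf f'_k\}$. The projector $\Pi_{U_i}$ vanishes in the new rows and columns. Therefore, by (5),

$$T_x(U_i,V_t,V_{t'})=\theta(t,t')+\sum_{k=1}^R\big[\rho(t'-hz_k-e_k)-\rho(t-hz_k-e_k)\big],$$

where $\theta(t,t')$ does not depend on $x$ or $i$.

Take the direct sum of $M$ copies, using the pair $(t_j,t'_j)$ of Lemma 7 in copy $j$. Up to an additive constant, the score becomes $\sum_k\Phi(hz_k+e_k)$. Every $z_k$ has the parity of $x_i$, so the gap is at least $Rq^{-us-c_0}\ge1$. The dimensions are at most $(MR,\,4Mr,\,4JMr)$ and the size is at least $cJr^2$. Now apply Lemma 5. ∎

### The Sample Complexity

**Theorem 2.** Let $\rho$ be a loss as in (a) or (b) below, and let $0<\eta<1$. There is $C=C(\rho,\eta)$ such that the following holds whenever $C\le p\le d/C$, $d\le D$ and $0<\epsilon\le10^{-5}$.

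**(a)** Let $\rho$ be regular of order $s$, and put $m=\min\{d,p^{2/s}\}$. If the order is exact, then

$$\frac{Dm^{1-\eta}}{C\epsilon}\le n_\rho(\epsilon)\le\frac{CDm^{1+\eta}\log^2d}{\epsilon^2}.\tag{9}$$

If the order is not exact, the upper bound still holds, and there are infinitely many $p$ for which the lower bound holds for all $D\ge d\ge p^2$. If $\rho$ is $2$-smooth, then (9) also holds with $\eta=0$.

**(b)** If $\rho$ has an $\alpha$-cusp with $1\le\alpha\le3/2$, then

$$\frac{Dd}{C\epsilon}\le n_\rho(\epsilon)\le\frac{CDd\log d}{\epsilon^2}.$$

*Proof.* The upper bounds follow from Theorem 1. In (a), use the smaller of the two values of $\Gamma$. Take $\sigma=1$ if $s=1$, take $\sigma=2$ if $\rho$ is $2$-smooth, and otherwise take $\sigma\in[1,s)$ with $s/\sigma\le1+\eta$.

The lower bounds for cusps and for $s=2$ follow from Lemmas 6 and 4.

Let $s<2$. Take $u\ge4c_1/\eta$ large enough for Lemma 9. Suppose that there is a singular $h_0$ within a factor $2$ of $m^{-(1-\eta/2)/2}$. For exact order this holds whenever $p$ is large, because $m\ge p$. In general, it holds for $p=\lceil h_0^{-s/(1-\eta/2)}\rceil$ and $d\ge p^2$, as $h_0$ runs through singular scales tending to zero.

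Then $q^{2u}$ is within a constant factor of $m^{1-\eta/2}$. For large $m$ this gives

$$q^{us+c_1}\le m^{s/2}\le p,\qquad q^{2u+c_1}\le m/2\le d/2.$$

Apply Lemma 9 with $J=\lfloor D/(2q^{2u+c_1})\rfloor\ge1$ and pad. The resulting separated family has dimensions $(p,d,D)$ and size at least $Dq^{2u-2c_1}/4\ge cDm^{1-\eta}$. Lemma 4 completes the proof. ∎

**Corollary 1.** Let $\rho$ be any regular loss, of order $s$, and fix $0<\epsilon\le10^{-5}$. Along $d=D=p^3$,

$$\limsup_{p\to\infty}\frac{\log(n_\rho(\epsilon)/D)}{\log p}=\frac2s.$$

*Proof.* Apply Theorem 2(a) and let $\eta$ tend to zero. ∎

## Discussions

**Soft and hard rejection of outliers.** With its parameters fixed, the logistic loss of Luo et al. (2019) needs no more samples than the squared loss, up to constants and $\log^2d$. Capping the squared loss is polynomially more expensive. At $d=p^2$ it multiplies the sample complexity by $p^{1-o(1)}$. Ill-conditioned QR steps are not the cause, since the maps in Lemma 9 are nearly isometric on every subspace of the family.

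**Limits of the results.** The bounds are worst-case over distributions. They match in the dimensions, up to the stated factors, but leave a gap between $1/\epsilon$ and $1/\epsilon^2$. For losses that are neither regular nor of the stated cusp type, such as $|t|^\alpha$ with $3/2<\alpha<2$, we prove only the general upper bound. We make no claim that the empirical margin error can be minimized efficiently, although (3) applies to the output of any optimizer.

## Conclusions

We related the sample complexity of robust metric learning on Grassmann manifolds to the smoothness of its loss. At fixed small accuracy, and with $p$ and $d/p$ large enough, regular losses of exact order $s$ need $D\min\{d,p^{2/s}\}^{1+o(1)}$ samples up to logarithms. Cusps of order between $1$ and $3/2$ need about $Dd$. Smooth M-estimators therefore provide robustness at almost no statistical cost, while corners and cusps carry a polynomial cost that no algorithm can avoid once $d$ is polynomially larger than $p$.
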